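# Smoothed complexity of equilibrium seeking and tracking in monotone generalized games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized games with a monotone Lipschitz pseudo-gradient, arbitrary compact convex strategy and price sets, and affine coupling constraints of any rank. The linear cost terms and the capacities receive a Gaussian perturbation of standard deviation $\sigma$. We prove that the extragradient method with a small fixed step $\alpha$ then reaches residual $\varepsilon$ in $O\big((1+w^2/(\alpha\sigma)^2)\log(1/\varepsilon)\big)$ iterations *in expectation*, where $w$ is the Gaussian width of the primal-dual domain. For worst-case initial conditions, the factor $w^2/(\alpha\sigma)^2$ is attained by zero-sum games on every polytope. For strongly monotone aggregative games it suffices to perturb the capacities, and a logarithmic bound holds for a fixed-step, fully-distributed algorithm over switching networks that are doubly stochastic and uniformly mixing. If the data drift by $\delta$ per iteration, both methods have asymptotic mean residual $O(\delta\log(1/\delta))$. Without the perturbation, the extragradient residual can remain of order $\delta^{1/3}$.

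## I. Introduction

When self-interested agents draw on common resources, such as power lines or road capacity, their operating point is modeled as a generalized Nash equilibrium (GNE) [2]. It is usually computed by a primal-dual iteration, in which agents respond to prices and prices respond to excess demand. The prices are set either by a coordinator or, under partial-decision information, by the agents through local communication.

For online use, such an iteration should gain each digit of accuracy in a bounded number of steps, and should follow a drifting game with an error proportional to the drift. Bianchi, Benenati and Grammatico [1] proved both properties for strongly monotone games with full row rank equality constraints and no local constraints. They left local and inequality constraints as an open problem. Full row rank inequalities, still without local constraints, are handled in [3].

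Much less is guaranteed outside this class. Recent methods for general convex constraints have sublinear rates [4], and the algorithm for switching networks in [5] uses vanishing steps. In merely monotone games, the extragradient method [6] needs $\Theta(\varepsilon^{-2})$ iterations in the worst case [7], [8]. Error bounds restore a linear rate on affine polyhedral problems [9], but their constants can be arbitrarily bad.

We ask whether the conclusions of [1] hold for all monotone games in the sense of smoothed analysis [10], that is, on average over a small perturbation of the data. Mignot's differentiability theorem [11] and Rockafellar's analysis [12] give linear convergence of the proximal-point method for almost every additive perturbation, with no control on the rate. The closest quantitative result is due to Anagnostides and Sandholm [13]. For zero-sum matrix games with a perturbed payoff matrix, they prove a high-probability bound that is logarithmic in $1/\varepsilon$ and polynomial in the dimensions and $1/\sigma$. Logarithmic bounds for optimization under Wishart perturbations appear in [14], and random linear terms are used to find stationary points in [15]. Unlike the perturbations in [13], [14], ours leaves the Jacobian of the problem unchanged.

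The usual error-bound argument does not give a logarithmic *expected* time. If the points with residual at most $r$ form a set of diameter $L(r)$, that argument halves the residual in $O(L(r)^2/r^2)$ steps. The mean of this quantity is of order $1/r$ already for a linear cost on an interval.

*Contribution:* We show that the set of approximate solutions may be long, but that it is thin, and that only its thickness enters the running time quadratically. To our knowledge, the following results are new.

1. For every maximal monotone operator with bounded domain, after a Gaussian perturbation, the points with residual at most $r$ lie within $O(rw/\sigma)$ of a line, in mean square (Section III).
2. In Gaussian-perturbed monotone Lipschitz games on compact convex sets, the extragradient method needs $O(1+w^2/(\alpha\sigma)^2)$ expected iterations per digit. For this method and worst-case initial conditions, the bound is sharp when $w\ge\alpha\sigma$ (Section IV).
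3. For strongly monotone aggregative games with capped prices, we add projections to the distributed algorithm of [1]. It converges with fixed steps over switching, uniformly mixing networks, and it has logarithmic expected time when the capacities alone are perturbed (Section V).
4. Under the same respective assumptions, both methods track a drifting game with asymptotic mean residual $O(\delta\log(1/\delta))$. At any fixed confidence level, their asymptotic distance from the equilibrium is $O(\delta)$. We bound only the drift of the data, so equilibria and multipliers may jump (Section VI).

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb B$ the closed unit ball. For a closed convex set $K$, $\mathrm{proj}_K$ is the projection and $\mathrm N_K$ the normal cone. The symbol $\xi$ denotes a standard Gaussian vector, and $w(K)=\mathbb E\max_{z\in K}\langle z,\xi\rangle$ is the Gaussian width. For a unit vector $e$, $P_e=I-ee^\top$. The symmetric and skew parts of a matrix $J$ are $J_s$ and $J_a$. We write $a\lesssim b$ for $a\le Cb$. The constant $C$ may change between lines and is absolute unless stated otherwise.

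## II. Mathematical setup

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ to minimize a cost $J_i(x_i,x_{-i})$. The joint decision $x\in\Omega=\prod_i\Omega_i\subset\mathbb R^n$ is subject to $Ax\le b$, where $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $b=\sum_ib_i$. Any of the rows may be equalities, and $m=0$ is allowed. Let $F=\mathrm{col}((\nabla_{x_i}J_i)_i)$ be the pseudo-gradient.

**Assumption 1 (Monotonicity).** Each $\Omega_i$ is nonempty, compact and convex, and $J_i$ is convex and differentiable in $x_i$. The map $F$ is monotone and $\ell$-Lipschitz on $\Omega$, and $\|A\|\le\ell$. □

For $\omega=\mathrm{col}(x,\lambda)$, the Karush–Kuhn–Tucker (KKT) operator
$$\mathcal A(\omega)=\mathrm{col}\big(F(x)+A^\top\lambda,\ b-Ax\big)$$
is then monotone and $2\ell$-Lipschitz. Let $\Lambda_\infty$ be the cone of multipliers that are nonnegative on the inequality rows. If $0\in\mathcal A(\omega)+\mathrm N_{\Omega\times\Lambda_\infty}(\omega)$, then $x$ is a variational GNE [2].

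Adding linear terms to the costs and shifting $b$ adds a constant vector $g=\mathrm{col}(g_x,g_\lambda)$ to $\mathcal A$. Since this can make the game infeasible, we cap the prices. We fix a nonempty compact convex set $\Lambda\subset\Lambda_\infty$, put $Z=\Omega\times\Lambda$, and seek $\omega^\star$ with
$$0\in\mathcal A(\omega^\star)+g+\mathrm N_Z(\omega^\star).\tag{1}$$
This problem is always solvable, and under our perturbations its solution is almost surely unique. The solution is therefore the KKT pair of the perturbed game whenever that game has a multiplier in $\Lambda$. If $\Lambda$ lies in the $1$-norm ball of radius $\lambda_{\max}$, then $w(\Lambda)\le\lambda_{\max}\sqrt{2\log(2m)}$.

We measure accuracy by
$$\mathrm{res}(\omega)=\|\omega-\mathrm{proj}_Z(\omega-\mathcal A(\omega)-g)\|.$$
Since projections are nonexpansive, res is $(2+2\ell)$-Lipschitz on $Z$, and
$$\mathrm{res}(\omega)\le\|v\|\quad\text{for all }v\in\mathcal A(\omega)+g+\mathrm N_Z(\omega).\tag{2}$$

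### A. Time-varying games

The costs, $A$ and $b$ may change at each iteration $k$, giving operators $\mathcal A_k$ and residuals $\mathrm{res}_k$. The set $Z$ and the perturbation $g$ are the same at all times.

**Assumption 2 (Drift).** The sequence $(\mathcal A_k)$ is deterministic, Assumption 1 holds for all $k$ with the same $\ell$, and $\|\mathcal A_{k+1}(\omega)-\mathcal A_k(\omega)\|\le\delta$ on $Z$. □

For a time-invariant game we take $\delta=0$ and drop the index.

## III. Approximate equilibria lie close to a line

Let $K\subset\mathbb R^d$ be compact and convex, and let $\mathcal T$ be maximal monotone with domain in $K$. For $r\ge0$ define
$$S(r)=\{z:(\mathcal T(z)+g)\cap r\mathbb B\ne\emptyset\},$$
$$L(r)=\operatorname{diam}S(r),\qquad D(r)=\min_{\|e\|=1}\operatorname{diam}P_eS(r).$$
We call $L$ the length and $D$ the thickness. The set $S(0)$ is nonempty, because a maximal monotone operator with bounded domain is surjective [18, Ch. 21]. Both $L(r)$ and $D(r)$ are upper semicontinuous in $g$, hence measurable.

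The Jacobian $J$ of a monotone map has $J_s\succeq0$. Thus both terms on the right of
$$Q(J):=(\operatorname{tr}J)^2-\operatorname{tr}(J^2)=\big[(\operatorname{tr}J_s)^2-\|J_s\|_F^2\big]+\|J_a\|_F^2\tag{3}$$
are nonnegative. The first bound below is familiar from Gaussian smoothing in online learning [16]. The second is a dimension-free Gaussian version of the fact that Jacobian minors of monotone maps are locally integrable [17].

**Lemma 1.** If $V:\mathbb R^d\to K$ is monotone and Lipschitz, and $J=\mathrm DV(\xi)$, then $\mathbb E\operatorname{tr}J\le w(K)$ and $\mathbb EQ(J)\le34\,w(K)^2$. □

*Proof.* Translate so that $0\in K$. Let $h\ge0$ be the support function of $K$, and put $w=w(K)$ and $\varrho=\max_K\|z\|$. For $z\in K$ we have $w\ge\mathbb E\langle z,\xi\rangle_+$, so $\varrho^2\le2\pi w^2$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J=\mathbb E\langle V,\xi\rangle\le w$.

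Next we use the identity [19, Prop. 1.3.1]
$$\mathbb E\big(\langle V,\xi\rangle-\operatorname{tr}J\big)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}(J^2).$$
Since $\operatorname{tr}J\ge0$ and $\langle V,\xi\rangle\le h(\xi)$, it yields
$$\mathbb EQ(J)=\mathbb E\big[\|V\|^2+2\langle V,\xi\rangle\operatorname{tr}J-\langle V,\xi\rangle^2\big]\le\varrho^2+2\,\mathbb E[h\operatorname{tr}J].$$
The function $h$ is $\varrho$-Lipschitz, so $\mathbb Eh^2\le w^2+\varrho^2$ by the Gaussian Poincaré inequality. Another integration by parts gives
$$\mathbb E[h\operatorname{tr}J]=\mathbb E\big[h\langle V,\xi\rangle-\langle\nabla h,V\rangle\big]\le w^2+2\varrho^2.$$
Hence $\mathbb EQ(J)\le2w^2+5\varrho^2\le34w^2$. ∎

Monotonicity also turns averages of the Jacobian into pointwise bounds, with no loss in the dimension.

**Lemma 2.** Let $V:\mathbb R^d\to\mathbb R^d$ be bounded, monotone and Lipschitz, and let $J=\mathrm DV(\xi)$. Let $e$ be a unit eigenvector for the largest eigenvalue of $\mathbb EJ_s$, and set $P=P_e$ and
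$$a=\mathbb E\operatorname{tr}J_s,\qquad a'=\mathbb E\operatorname{tr}(PJ_sP),\qquad \nu=\mathbb E\|J_a\|_F.$$
Then, for all $x\in\mathbb B$,
$$\|V(x)-\mathbb EV(\xi)\|\lesssim a+\nu,\qquad\|P(V(x)-\mathbb EV(\xi))\|\lesssim\sqrt{aa'}+\nu.\quad\square$$

*Proof.* Assume $\mathbb EV(\xi)=0$. From $J_s^2\preceq(\operatorname{tr}J_s)J_s$ and Cauchy–Schwarz,
$$\mathbb E\|J\|_F\le a+\nu=:M_1,\qquad\mathbb E\|PJ\|_F\le\sqrt{aa'}+\nu=:M_2.$$
For a Lipschitz map $f$ with $\mathbb Ef(\xi)=0$, Pisier's inequality [20] states that
$$\mathbb E\|f(\xi)\|\le\tfrac\pi2\mathbb E\|\mathrm Df(\xi)\xi'\|\le\tfrac\pi2\mathbb E\|\mathrm Df(\xi)\|_F,$$
where $\xi'$ is an independent copy of $\xi$.

Let $\zeta$ be standard Gaussian in $e^\perp$, and put $\varphi(t)=\mathbb E\|f(te+\zeta)\|$. The scalar Gaussian density is bounded below on $[-2,2]$, so
$$\max_{|t|\le2}\varphi(t)\le\int_{-2}^2(\varphi+|\varphi'|)\lesssim\mathbb E\|f(\xi)\|+\mathbb E\|\mathrm Df(\xi)\|_F.$$
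Taking $f=V$ and $f=PV$, we obtain for all $|t|\le2$
$$\mathbb E\|V(\xi)\|+\mathbb E\|V(te+\zeta)\|\lesssim M_1,\qquad\mathbb E\|PV(te+\zeta)\|\lesssim M_2.\tag{4}$$

For the first claim, assume $V(x)\neq0$ and let $u=V(x)/\|V(x)\|$. Let $\chi(s)=\min\{1,(s-2)_+\}$, evaluated at $s=\langle u,\xi\rangle$. Multiply the inequality $\langle V(x),\xi-x\rangle\le\langle V(\xi),\xi-x\rangle$ by $\chi$ and take expectations. Where $\chi>0$ we have $\langle u,\xi-x\rangle\ge1$. Integrating by parts on the right,
$$\|V(x)\|\,\mathbb E\chi\le\mathbb E\big[\chi\operatorname{tr}J+\chi'\langle V(\xi),u\rangle-\chi\langle V(\xi),x\rangle\big]\le a+2\,\mathbb E\|V(\xi)\|.$$
Since $\mathbb E\chi$ is a positive absolute constant, $\|V(x)\|\lesssim M_1$.

For the second claim, fix $\epsilon\in(0,1]$. By Fubini's theorem there is $t$ with $|t-\langle x,e\rangle|\le\epsilon$ such that the divergence of $\zeta\mapsto PV(te+\zeta)$ in $e^\perp$ has mean at most $Ca'/\epsilon$. Monotonicity between $x$ and $te+\zeta$ gives
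$$\langle PV(x),\zeta-Px\rangle\le\langle PV(te+\zeta),\zeta-Px\rangle+\epsilon\big(\|V(te+\zeta)\|+\|V(x)\|\big).$$
Repeat the preceding argument in $e^\perp$, with $u=PV(x)/\|PV(x)\|$. By (4) and the first claim,
$$\|PV(x)\|\lesssim a'/\epsilon+M_2+\epsilon M_1.$$
Choose $\epsilon=\sqrt{a'/a}$, or let $\epsilon\to0$ if $a'=0$. ∎

**Theorem 1 (Length and thickness).** Let $\mathcal T$ be maximal monotone with domain in the compact convex set $K$, and let $g\sim\mathcal N(0,\sigma^2I)$. For every $r>0$,
$$\mathbb E\,L(r)\lesssim\frac{w(K)}{\sigma}\,r,\qquad\mathbb E\,D(r)^2\lesssim\frac{w(K)^2}{\sigma^2}\,r^2.$$
In particular, $S(0)$ is almost surely a single point. □

*Proof.* Choose $\epsilon>0$ with $\epsilon\max_K\|z\|\le r$. By Minty's theorem [18], $U=(\mathcal T+\epsilon I)^{-1}$ is a monotone Lipschitz map from $\mathbb R^d$ to $K$. If $v\in\mathcal T(z)+g$, then $z=U(-g+v+\epsilon z)$. Hence $S(r)\subset V(\mathbb B)$, where $V(x)=U(-g+sx)$ and $s=2r$. Lemma 2 gives
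$$L(r)\lesssim a+\nu,\qquad D(r)^2\lesssim aa'+\nu^2.$$

The map $U_s(y)=\mathbb E_\xi U(y+s\xi)$ is also monotone and Lipschitz, with values in $K$. The matrix $H=\mathbb E_\xi J_s$ is the symmetric part of $s\,\mathrm DU_s(-g)$. Its trace is $a$ and its largest eigenvalue is $a-a'$, so $\|H\|_F^2\le a(a-a')$. By (3) and Jensen's inequality,
$$a=s\operatorname{tr}\mathrm DU_s(-g),\qquad aa'\le s^2Q(\mathrm DU_s(-g)),\qquad\nu^2\le s^2\,\mathbb E_\xi Q(\mathrm DU(-g+s\xi)).$$
Apply Lemma 1 to $x\mapsto U_s(\sigma x)$ and to $x\mapsto U(\sqrt{\sigma^2+s^2}\,x)$. It gives $\mathbb Ea\le sw(K)/\sigma$, and it bounds both $\mathbb E[aa']$ and $\mathbb E\nu^2$ by $34s^2w(K)^2/\sigma^2$. Uniqueness follows by letting $r\to0$. ∎

The second bound is false with $L$ in place of $D$. For $\mathcal T=\mathrm N_{[-1,1]}$ we have $L(r)=2$ whenever $|g|\le r$, so $\mathbb EL(r)^2\gtrsim r/\sigma$ for $r\le\sigma$.

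## IV. Expected convergence time in generalized games

We first isolate the property shared by our algorithms. Let $(\mathcal T_k)$ be maximal monotone operators with domains in $K$, such that $\mathcal T_k(z)\subset\mathcal T_{k+1}(z)+\delta\mathbb B$ for all $z$ and $k$.

**Definition 1.** A sequence $(z_k)$ is *dissipative*, with step $\eta>0$, drift $\delta$ and constant $c\ge1$, if there are vectors $v_k\in\mathcal T_k(z_k)+g$ and scalars $R_k,p_k\ge0$ such that, for all $k$,
$$\|v_k\|\le R_k\le\|v_k\|+cp_k,\tag{5a}$$
$$\max\big\{\|v_{k+1}-v_k\|,\ \|\eta^{-1}(z_{k+1}-z_k)+v_k\|\big\}\le c(p_k+\delta),\tag{5b}$$
$$R_{k+1}^2+p_k^2\le(R_k+\delta)^2.\tag{5c}$$

Thus the sequence moves against its residual $v_k$, and each change of velocity uses up part of $R_k^2$. Let $S_t,L_t,D_t$ refer to $\mathcal T_t$, and define
$$\tau_t(r)=1+\frac{L_t(3r)}{\eta r}+\frac{D_t(3r)^2}{(\eta r)^2}.$$

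**Lemma 3.** There is $C_*\ge1$, depending only on $c$, with the following property. Suppose that a dissipative sequence has $r/2\le R_k\le2r$ for $k_0\le k<k_0+M$, where $k_0+M\le t+1$ and $(t+1-k_0)\delta\le r/16$. Then $M\le C_*\tau_t(r)$. □

*Proof.* Constants in this proof depend on $c$. Rescale so that $\eta=r=1$, shift time so that $k_0=0$, and translate so that $0\in S_t(0)$. Write $L=L_t(3)$ and $D=D_t(3)$, and let $e$ attain $D$.

For $k<M$ there is $\tilde v_k\in\mathcal T_t(z_k)+g$ with $\|\tilde v_k-v_k\|\le1/16$. So $z_k\in S_t(3)$. With $s_k=\langle z_k,e\rangle$, this gives $|s_k|\le L$ and $\|P_ez_k\|\le D$.

Summing (5c) gives $\sum_{k<M}p_k^2\le4+4M\delta+M\delta^2\le5$. Hence $q_k=c(p_k+\delta)$ satisfies $q_k\le4c$ and $\sum_{k<M}q_k\le4c\sqrt M$. By (5a) and (5b),
$$\tfrac12-2q_k\le\|z_{k+1}-z_k\|\le6c.\tag{6}$$
Let $H=48D+6c$. Write $z_k=\pi_k+\psi_ke$, where $\pi_k$ is the projection of $z_k$ onto the slab $\{z:|\langle z,e\rangle|\le H\}$. We bound the distance traveled by each part. All sums below run over $0\le k\le M-2$.

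*Outside the slab.* If $s_{k+1}>H$, then $s_k>48D$ by (6). Monotonicity gives
$$0\le\langle\tilde v_k,z_k\rangle\le\langle\tilde v_k,e\rangle s_k+3D.$$
So $\langle v_k,e\rangle\ge-1/8$, and $s_{k+1}-s_k\le1/8+q_k$. Thus $(s_k-H)_+$ increases by at most $1/8+q_k$ per step. The same holds for $(-s_k-H)_+$, and the two never increase together. The total variation of a nonnegative sequence is at most its initial value plus twice its total increase. Therefore
$$\sum|\psi_{k+1}-\psi_k|\le L+M/4+8c\sqrt M.$$

*Inside the slab.* Firm nonexpansiveness of the projection, (5b) and (6) give
$$\|\pi_{k+1}-\pi_k\|^2\le\langle\pi_{k+1}-\pi_k,z_{k+1}-z_k\rangle\le-\langle\pi_{k+1}-\pi_k,v_k\rangle+6cq_k.$$
Sum by parts, using $\|\pi_k\|\le H+D$, $\|v_k\|\le2$ and $\|v_{k+1}-v_k\|\le q_k$:
$$\sum\|\pi_{k+1}-\pi_k\|^2\le(H+D)(4+4c\sqrt M)+24c^2\sqrt M\lesssim(1+D)\sqrt M.$$
By Cauchy–Schwarz, $\sum\|\pi_{k+1}-\pi_k\|\lesssim(1+D)^{1/2}M^{3/4}$.

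By (6), the total distance traveled is at least $(M-1)/2-8c\sqrt M$. Comparing the bounds gives $M\lesssim L+(1+D)^{1/2}M^{3/4}$, and hence $M\lesssim L+(1+D)^2$. ∎

To add up the scales, define
$$\Sigma_t(r,\rho)=\sum_{j\ge0:\ 2^jr\le2\rho}\tau_t(2^jr).$$

**Lemma 4.** Suppose that a dissipative sequence has $R_0\le\rho$ and $R_t>r>0$. If
$$64\,C_*\,\delta\,\tau_t(2^jr)\le2^jr\quad\text{for all }j\ge0,\tag{7}$$
then $t+1\le C_*\Sigma_t(r,\rho)$. □

*Proof.* Put $r_j=2^jr$. Let $k_j$ be the last index $k\le t$ with $R_k>r_j$, or $-1$ if there is none. Let $j^*$ be the largest $j$ with $k_j\ge0$. We show by induction that $k_j-k_{j+1}\le C_*\tau_t(r_j)$ for $j\le j^*$.

If this holds below $j$, then (7) gives $(t-k_j)\delta\le r_j/64$. Suppose that it fails at $j$, and consider the $M=\lfloor C_*\tau_t(r_j)\rfloor+1$ indices ending at $k_j$. They all exceed $k_{j+1}$, so $R_k\le2r_j$ on them. By (7), $M\delta\le r_j/32$. Since $R_{k+1}\le R_k+\delta$, also $R_k\ge r_j/2$ on them. Finally, $(t-k_j+M)\delta\le r_j/16$. This contradicts Lemma 3.

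Summing, $t+1\le C_*\sum_{j\le j^*}\tau_t(r_j)$. By (7), $t\delta\le r_{j^*}/32$, so $R_0\ge r_{j^*}/2$. Hence $r_{j^*}\le2\rho$. ∎

Set
$$\vartheta=\frac{\operatorname{diam}K}{\eta},\qquad\Gamma=1+\frac{w(K)^2}{\eta^2\sigma^2}.$$
For deterministic $\mathcal T_t$, $g\sim\mathcal N(0,\sigma^2I)$, and any integrable $\rho\ge0$, possibly dependent on $g$, we have
$$\mathbb E\,\tau_t(r)\lesssim\Gamma,\qquad\mathbb E\,\Sigma_t(r,\rho)\lesssim\Gamma\log\Big(2+\frac{\vartheta+\mathbb E\rho}{r}\Big).\tag{8}$$
The first bound follows from Theorem 1. For the second, apply the first to each term with $2^jr<\vartheta$. Every other term is at most $3$, and there are at most $\log_2(1+4\rho/r)$ of them, so Jensen's inequality applies.

We now turn to the extragradient method. The agents update their own blocks of $\omega$, and a coordinator updates $\lambda$.

> **Algorithm 1 (Full-decision information).** From $\omega^0\in Z$, iterate
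> $$\omega^{k+1/2}=\mathrm{proj}_Z\big(\omega^k-\alpha(\mathcal A_k(\omega^k)+g)\big),$$
> $$\omega^{k+1}=\mathrm{proj}_Z\big(\omega^k-\alpha(\mathcal A_k(\omega^{k+1/2})+g)\big).$$

The decrease of its residual was discovered in [8]; see also [21]. We repeat the computation because we need the terms that are usually discarded.

**Lemma 5.** Under Assumption 2, if $0<\alpha\le1/(4\ell)$, then $(\omega^k)$ is dissipative for $\mathcal T_k=\mathcal A_k+\mathrm N_Z$, with step $\alpha$, drift $\delta$ and $c=2$. Moreover, $\mathrm{res}_k(\omega^k)\le R_k$ and $R_0=\|\mathcal A_0(\omega^0)+g\|$. □

*Proof.* Let $v_0=\mathcal A_0(\omega^0)+g$. At step $k$, put $f=\mathcal A_k(\omega^k)+g$ and
$$u=(\omega^k-\omega^{k+1/2})/\alpha,\qquad u'=(\omega^k-\omega^{k+1})/\alpha,$$
$$v^+=u'+\mathcal A_k(\omega^{k+1})-\mathcal A_k(\omega^{k+1/2}),\qquad v_{k+1}=v^++(\mathcal A_{k+1}-\mathcal A_k)(\omega^{k+1}).$$
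Then $v^+\in\mathcal T_k(\omega^{k+1})+g$ and $v_{k+1}\in\mathcal T_{k+1}(\omega^{k+1})+g$. Also $\|v^+-u'\|\le\frac12\|u-u'\|$ and $\|v_{k+1}-v^+\|\le\delta$.

The normal cone inequalities at $\omega^k$, $\omega^{k+1/2}$ and $\omega^{k+1}$, the last combined with monotonicity of $\mathcal A_k$, give
$$\langle v_k-f,u\rangle\ge0,\qquad\langle u-f,u'-u\rangle\ge0,\qquad\langle f-v^+,u'\rangle\ge0.$$
In their sum $f$ cancels, and we obtain
$$\|v^+\|^2\le\|v_k\|^2-\|v_k-u\|^2-\|u-u'\|^2+\|v^+-u'\|^2.$$
Take $R_k=\|v_k\|$ and $p_k^2=\|v_k-u\|^2+\frac34\|u-u'\|^2$. Then $\|v^+\|^2+p_k^2\le R_k^2$, which gives (5c) by the triangle inequality. Both $\|v_k-u'\|$ and $\|v_k-v^+\|$ are at most $\|v_k-u\|+\frac32\|u-u'\|\le2p_k$, which gives (5b). The bound on the residual is (2). ∎

For a time-invariant game, let $T_\varepsilon$ be the least $k$ such that $\mathrm{res}(\omega^j)\le\varepsilon$ for all $j\ge k$ and *all* initial conditions $\omega^0\in Z$.

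**Theorem 2 (GNE seeking in full-decision information).** Consider a time-invariant game satisfying Assumption 1. Let $0<\alpha\le1/(4\ell)$ and $g\sim\mathcal N(0,\sigma^2I_{n+m})$. For all $\varepsilon>0$, Algorithm 1 satisfies
$$\mathbb E\,T_\varepsilon\le C\Big(1+\frac{w(Z)^2}{\alpha^2\sigma^2}\Big)\log\Big(2+\frac{\bar R}{\varepsilon}\Big),$$
where $C$ is absolute and $\bar R=\operatorname{diam}Z/\alpha+\max_Z\|\mathcal A\|+\sigma\sqrt{n+m}$. □

*Proof.* Put $\rho=\max_Z\|\mathcal A\|+\|g\|$. Condition (7) holds because $\delta=0$. By Lemmas 4 and 5, $\mathrm{res}(\omega^t)>\varepsilon$ implies $t+1\le C_*\Sigma(\varepsilon,\rho)$, for any $\omega^0$. Hence $T_\varepsilon\le C_*\Sigma(\varepsilon,\rho)$, and (8) concludes. ∎

**Remark 1.** The proof uses only that $\mathcal A$ is monotone and Lipschitz, so it covers every such variational inequality on a compact convex set. The argument also covers the proximal-point method with step $\eta$ for any maximal monotone operator with bounded domain. Indeed, from $k=1$ on, (5) holds with $c=1$, $v_k=(z_{k-1}-z_k)/\eta$, $R_k=\|v_k\|$ and $p_k=\|v_{k+1}-v_k\|$. □

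The leading factor in Theorem 2 cannot be improved when $w(Z)\ge\alpha\sigma$.

**Theorem 3 (Sharpness).** Let $X$ be a polytope of positive dimension, and let $\sigma,\ell>0$ and $0<\alpha\le1/(4\ell)$. There is a bilinear zero-sum game on $Z=X\times X$, with $m=0$ and satisfying Assumption 1, such that for $g\sim\mathcal N(0,\sigma^2I)$ Algorithm 1 has
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,T_\varepsilon}{\log(1/\varepsilon)}\ge\frac{w(Z)^2}{4\alpha^2\sigma^2}.\quad\square$$

*Proof.* For an edge $E$ of $X$ with unit direction $e$, let $C_E\subset e^\perp$ be its normal cone, and let $\gamma_E$ be the standard Gaussian measure of $C_E$ in $e^\perp$. The two classical expressions for the first intrinsic volume [22] give
$$\sum_E|E|\,\gamma_E=\sqrt{2\pi}\,w(X).\tag{9}$$
Choose a matrix $B$ with $\|B\|\le1$ such that $a=\langle e',Be\rangle\ne0$ for every pair of edges $E,E'$. A generic $B$ has this property. Let $J_1=-J_2=\kappa\langle x_2,Bx_1\rangle$ with $0<\kappa\le\ell$.

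Fix a face $\mathcal F=E\times E'$, and let $\Pi$ be the orthogonal projector onto its tangent plane. Identify this plane with $\mathbb C$, so that $\Pi\mathcal A$ acts on it as multiplication by $-\mathrm i\kappa a$. Consider the event
$$\mathcal E_{\mathcal F}=\big\{g=-\mathcal A(\omega^\star)-\nu\ \text{ for some }\omega^\star\in\operatorname{ri}\mathcal F,\ \nu\in\operatorname{ri}(C_E\times C_{E'})\big\},$$
where ri denotes relative interior. On this event $\omega^\star$ solves (1). By almost sure uniqueness, the events of distinct faces are disjoint up to null sets.

On $\mathcal E_{\mathcal F}$, the component $\Pi g$ ranges over a rectangle of area $\kappa^2a^2|E||E'|$ within $O(\kappa)$ of the origin, and it determines $\omega^\star$. The independent component $(I-\Pi)g$ then ranges over an $O(\kappa)$ translate of $-\operatorname{ri}(C_E\times C_{E'})$. Therefore, as $\kappa\to0$,
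$$\mathbb P(\mathcal E_{\mathcal F})=(1+o(1))\,\frac{\kappa^2a^2|E||E'|\gamma_E\gamma_{E'}}{2\pi\sigma^2}.$$

For fixed $t>0$ and all small $y$, we have $\mathrm{proj}_Z(\omega^\star+t\nu+y)=\omega^\star+\Pi y$. Start at $\omega^0\in\mathcal F\setminus\{\omega^\star\}$ close to $\omega^\star$, and put $s=\alpha\kappa a$. The iterates stay in $\mathcal F$, with
$$\omega^{k+1}-\omega^\star=(1+\mathrm is-s^2)(\omega^k-\omega^\star),\qquad\mathrm{res}(\omega^k)=\kappa|a|\,\|\omega^k-\omega^\star\|.$$
Hence, on $\mathcal E_{\mathcal F}$,
$$\liminf_{\varepsilon\to0}\frac{T_\varepsilon}{\log(1/\varepsilon)}\ge\frac{2}{|\log(1-s^2+s^4)|}=\frac{2+o(1)}{\alpha^2\kappa^2a^2}.$$
Sum over the faces, using Fatou's lemma and (9). The resulting lower bound is $(2+o(1))\,w(X)^2/(\alpha\sigma)^2$. Since $w(Z)=2w(X)$, any small enough $\kappa$ proves the claim. ∎

The slowness does not come from a conservative value of $\ell$. Adding a decoupled agent with cost $\ell x_3^2/2$ on a short interval makes $\ell$ the exact Lipschitz constant. It does not decrease $T_\varepsilon$, and it changes $w(Z)$ arbitrarily little.

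## V. Partial-decision information

We now remove the coordinator and leave the costs unperturbed. Each $b_i$ is replaced by $b_i+g_i$, so that $g_x=0$ and $g_\lambda=\sum_ig_i$. The costs are coupled through the aggregate $s_k(x)=\frac1N\sum_i\phi_{i,k}(x_i)$. Define
$$\Phi_{i,k}(x_i)=\mathrm{col}\big(\phi_{i,k}(x_i),\ A_{i,k}x_i-b_{i,k}-g_i\big).$$

**Assumption 3 (Aggregative game).** For all $k$, the map $F_k$ is $\mu$-strongly monotone on $\Omega$. Its $i$-th block is $\mathbf F_{i,k}(x_i,s_k(x))$, where $\mathbf F_{i,k}$ is globally $\ell$-Lipschitz in its second argument. Each $\phi_{i,k}$ is $\ell$-Lipschitz, and $\|\Phi_{i,k+1}-\Phi_{i,k}\|\le\delta$ on $\Omega_i$. □

**Assumption 4 (Communication).** At time $k$ the agents communicate over a graph with doubly stochastic weight matrix $W_k$, and $\|W_k-\frac1N\mathbf 1\mathbf 1^\top\|\le\theta<1$. □

Agent $i$ stores a price $\boldsymbol\lambda_i$ and a vector $\mathbf y_i=\mathrm{col}(\mathbf s_i,\mathbf r_i)$, which estimates the aggregate and the average excess demand. The following is the tracking scheme of [1] with three changes: we add projections, use a separate dual step, and update the price first.

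> **Algorithm 2 (Fully distributed).** From $x_i^0\in\Omega_i$, $\boldsymbol\lambda_i^0\in\Lambda$ and $\mathbf y_i^0=\Phi_{i,0}(x_i^0)$, each agent iterates
> $$\boldsymbol\lambda_i^{k+1}=\mathrm{proj}_\Lambda\Big(\sum_j[W_k]_{ij}\boldsymbol\lambda_j^k+\beta N\mathbf r_i^k\Big),$$
> $$x_i^{k+1}=\mathrm{proj}_{\Omega_i}\Big(x_i^k-\alpha\big(\mathbf F_{i,k}(x_i^k,\mathbf s_i^k)+A_{i,k}^\top\boldsymbol\lambda_i^{k+1}\big)\Big),$$
> $$\mathbf y_i^{k+1}=\sum_j[W_k]_{ij}\mathbf y_j^k+\Phi_{i,k+1}(x_i^{k+1})-\Phi_{i,k}(x_i^k).$$

A bar denotes the average over the agents, and a tilde the stacked deviations from it. Double stochasticity gives $\bar{\mathbf s}^k=s_k(x^k)$ and $N\bar{\mathbf r}^k=A_kx^k-b_k-g_\lambda$. Constants in this section may depend on $(\mu,\ell,N,\theta)$, and on $\alpha$ once it has been fixed. They never depend on $\beta$.

We analyze the algorithm in the space of prices. For $\lambda\in\Lambda$, let $\hat x_k(\lambda)$ be the unique zero of $F_k+A_k^\top\lambda+\mathrm N_\Omega$, and set
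$$G_k(\lambda)=b_k-A_k\hat x_k(\lambda),\qquad\mathcal T_k=G_k+\mathrm N_\Lambda.$$
Strong monotonicity gives
$$\mu\|\hat x_k(\lambda)-\hat x_k(\lambda')\|^2\le\langle G_k(\lambda)-G_k(\lambda'),\lambda-\lambda'\rangle\tag{10}$$
and $\|\hat x_{k+1}-\hat x_k\|\le\delta/\mu$ on $\Lambda$. So $\hat x_k$ is $(\ell/\mu)$-Lipschitz, $\mathcal T_k$ is maximal monotone, and $\|G_{k+1}-G_k\|\lesssim\delta$ on $\Lambda$. The solutions of (1) are the pairs $(\hat x_k(\lambda),\lambda)$ with $0\in\mathcal T_k(\lambda)+g_\lambda$. Define
$$z_k=\big(I+\beta(\mathcal T_k+g_\lambda)\big)^{-1}(\bar{\boldsymbol\lambda}^k),\qquad v_k=(\bar{\boldsymbol\lambda}^k-z_k)/\beta\in\mathcal T_k(z_k)+g_\lambda.$$

**Lemma 6.** Let Assumptions 2–4 hold. There is $\alpha_{\max}>0$, depending only on $(\mu,\ell,N,\theta)$, with the following property. For each $\alpha\in(0,\alpha_{\max}]$ there are $\beta_{\max},C>0$, depending only on these parameters and $\alpha$, such that for $0<\beta\le\beta_{\max}$ the sequence $(z_k)$ is dissipative for $\mathcal T_k$ and the perturbation $g_\lambda$, with step $\beta$, drift $C\delta$ and constant $C$. Moreover, for all $i$ and $k$,
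$$\|x^k-\hat x_k(z_k)\|+\|\boldsymbol\lambda_i^k-z_k\|+\mathrm{res}_k(x^k,\boldsymbol\lambda_i^k)\le CR_k,\tag{11}$$
and $R_0\le C(\operatorname{diam}\Lambda/\beta+\operatorname{diam}\Omega+\|\mathbf y^0\|)$. □

*Proof.* Assume $\beta\le1$ and $\alpha\le\min\{1/\mu,\ \mu/(4\ell^2)\}$. Put $\Delta=\|x^{k+1}-x^k\|$ and
$$a_k=\|x^k-\hat x_k(z_k)\|,\qquad\chi_k=\|\tilde{\mathbf y}^k\|+\frac{1-\theta}{2N\beta}\|\tilde{\boldsymbol\lambda}^k\|.$$
Since $z_k=\mathrm{proj}_\Lambda\big(\bar{\boldsymbol\lambda}^k+\beta(A_k\hat x_k(z_k)-b_k-g_\lambda)\big)$, nonexpansiveness gives
$$\|\boldsymbol\lambda^{k+1}-\mathbf 1\otimes z_k\|\lesssim\beta(a_k+\chi_k).\tag{12}$$

*Disagreement.* We have $\|\tilde{\boldsymbol\lambda}\|^2=\frac1{2N}\sum_{i,j}\|\boldsymbol\lambda_i-\boldsymbol\lambda_j\|^2$, and a common projection does not increase this quantity. Hence
$$\|\tilde{\boldsymbol\lambda}^{k+1}\|\le\theta\|\tilde{\boldsymbol\lambda}^k\|+\beta N\|\tilde{\mathbf y}^k\|,\qquad\|\tilde{\mathbf y}^{k+1}\|\le\theta\|\tilde{\mathbf y}^k\|+C(\Delta+\delta).$$
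With $\theta'=(1+\theta)/2$, this gives $\chi_{k+1}\le\theta'\chi_k+C(\Delta+\delta)$. By convexity of the square, there is a constant $\kappa>0$ such that
$$\kappa\chi_{k+1}^2\le\kappa\theta'\chi_k^2+\tfrac12(\Delta^2+\delta^2).\tag{13}$$

*Strategies.* The update of $x$ is a projected step for $F_k+A_k^\top z_k$, with an error of norm $\epsilon\lesssim\chi_k+\beta a_k$ by (12). Let $a^+=\|x^{k+1}-\hat x_k(z_k)\|$. Adding the variational inequalities that define $x^{k+1}$ and $\hat x_k(z_k)$ gives
$$(a^+)^2-a_k^2+\Delta^2\le-2\alpha\mu(a^+)^2+2\alpha(\ell\Delta+\epsilon)a^+\le-\alpha\mu(a^+)^2+\tfrac12\Delta^2+\tfrac{2\alpha}\mu\epsilon^2.$$
Adding (13), we find a constant $C_0$, independent of $\alpha$, such that
$$(1+\alpha\mu)(a^+)^2+\kappa\chi_{k+1}^2\le(1+C_0\alpha\beta^2)a_k^2+(\kappa\theta'+C_0\alpha)\chi_k^2+\delta^2.$$
Fix $\alpha$ with $C_0\alpha\le\kappa(1-\theta')/2$, and require $C_0\beta^2\le\mu/2$. Let $E_k^2=(1+\alpha\mu)a_k^2+\kappa\chi_k^2$. The right side is then at most $q^2E_k^2+\delta^2$, for some $q<1$ independent of $\beta$. Thus
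$$E_{k+1}\le qE_k+\delta+2\|\hat x_{k+1}(z_{k+1})-\hat x_k(z_k)\|.\tag{14}$$

*Prices.* Define $z^+,v^+$ like $z_{k+1},v_{k+1}$, but with $\mathcal T_k$ in place of $\mathcal T_{k+1}$. Resolvents are nonexpansive, so $\|z_{k+1}-z^+\|\lesssim\beta\delta$ and $\|v_{k+1}-v^+\|\lesssim\delta$. With $d_k=\|\hat x_k(z^+)-\hat x_k(z_k)\|$, (14) becomes
$$E_{k+1}\le E^++C\delta,\qquad E^+:=qE_k+2d_k.$$
Let $e_k=(\bar{\boldsymbol\lambda}^{k+1}-z_k)/\beta$. By (12), $2\|e_k\|^2\le C_1E_k^2$ for a constant $C_1$. Since $z^+-z_k=\beta(e_k-v^+)$, (10) gives $\mu d_k^2\le\beta\langle v^+-v_k,e_k-v^+\rangle$. Expanding and using Young's inequality,
$$\|v^+\|^2+\tfrac12\|v^+-v_k\|^2+\tfrac{2\mu}\beta d_k^2\le\|v_k\|^2+C_1E_k^2.\tag{15}$$

*Conclusion.* Let $B=(C_1+1)/(1-q)$, require $\beta\le\mu(1-q)/(2B)$, and set
$$R_k^2=\|v_k\|^2+BE_k^2,\qquad p_k^2=\tfrac12\|v^+-v_k\|^2+E_k^2.$$
Since $(E^+)^2\le qE_k^2+4d_k^2/(1-q)$, inequality (15) yields
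$$\|v^+\|^2+B(E^+)^2+p_k^2\le R_k^2.$$
The triangle inequality now gives (5c) with drift $C\delta$. Condition (5a) is immediate. Condition (5b) follows from $\|v_{k+1}-v_k\|\lesssim p_k+\delta$ and $z_{k+1}-z_k=\beta(e_k-v_{k+1})$.

The first two terms in (11) sum to at most $a_k+\|\tilde{\boldsymbol\lambda}^k\|+\beta\|v_k\|\lesssim R_k$. By (2), $\mathrm{res}_k(\hat x_k(z_k),z_k)\le\|v_k\|$, so Lipschitz continuity bounds the third term. The bound on $R_0$ follows from the definitions. ∎

**Theorem 4 (GNE seeking in partial-decision information).** Consider a time-invariant game under Assumptions 1, 3 and 4, and choose $\alpha,\beta$ as in Lemma 6.

(i) For every value of the $g_i$, including zero, Algorithm 2 satisfies $x^k\to x^\star$, the unique primal solution of (1).

(ii) Let the $g_i$ be integrable with $\sum_ig_i\sim\mathcal N(0,\sigma^2I_m)$. Let $T'_\varepsilon$ be the first time from which $\max_i\mathrm{res}(x^k,\boldsymbol\lambda_i^k)\le\varepsilon$ and $\|x^k-x^\star\|^2\le\varepsilon(\varepsilon+\operatorname{diam}\Lambda)$ always hold. Then
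$$\mathbb E\,T'_\varepsilon\le C\Big(1+\frac{w(\Lambda)^2}{\beta^2\sigma^2}\Big)\log\Big(2+\frac{\bar R}\varepsilon\Big),$$
where $\bar R=\operatorname{diam}\Lambda/\beta+\operatorname{diam}\Omega+\mathbb E\|\mathbf y^0\|$ and $C$ depends only on $(\alpha,\mu,\ell,N,\theta)$. □

*Proof.* By (10), all solutions of (1) have the same primal part, and
$$\mu\|\hat x(z_k)-x^\star\|^2\le\langle v_k,z_k-\lambda^\star\rangle\le R_k\operatorname{diam}\Lambda.$$
With (11), both accuracy requirements hold once $R_k\le\varepsilon/C$. By Lemma 4, this is the case for all $k\ge C_*\Sigma(\varepsilon/C,R_0)$. This number is finite for every perturbation, which proves (i). Its mean is bounded by (8) with $K=\Lambda$, which proves (ii). ∎

Neither the step sizes nor the leading factor depend on the rank of $A$ or on the shape of the sets $\Omega_i$.

## VI. Equilibrium tracking in time-varying games

The agents now perform one iteration for each change of the game. We treat both algorithms together:

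- For Algorithm 1, assume the hypotheses of Lemma 5, take $g$ as in Theorem 2, and let $(K,\eta)=(Z,\alpha)$.
- For Algorithm 2, assume the hypotheses of Lemma 6, take $g$ as in Theorem 4(ii), and let $(K,\eta)=(\Lambda,\beta)$. Write $\omega^k=\mathrm{col}(x^k,\boldsymbol\lambda_i^k)$ for any fixed $i$.

Let $\Gamma$ and $\vartheta$ be as in (8), and let $\bar R$ be as in the corresponding theorem, computed at time $0$. Let $\omega_k^\star$ be the almost surely unique solution of (1) at time $k$.

**Theorem 5 (Tracking).** In either setting, let $\delta>0$. The following hold, with $C$ absolute for Algorithm 1 and dependent only on $(\alpha,\mu,\ell,N,\theta)$ for Algorithm 2.

(i) For all $k$ and $r>0$,
$$\mathbb P\big(\mathrm{res}_k(\omega^k)>r\big)\le C\,\Gamma\Big(\frac\delta r+\frac{\log(2+\bar R/r)}{k+1}\Big).$$

(ii) $\displaystyle\limsup_{k\to\infty}\mathbb E\,\mathrm{res}_k(\omega^k)\le C\,\Gamma\,\delta\log(2+\vartheta/\delta)$.

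(iii) For every $p\in(0,1)$,
$$\limsup_{k\to\infty}\mathbb P\Big(\|\omega^k-\omega_k^\star\|>C\,\Gamma\Big(1+\frac{w(K)}\sigma\Big)\frac\delta{p^2}\Big)\le p.$$

(iv) For every value of the perturbation, $\displaystyle\limsup_{k\to\infty}\mathrm{res}_k(\omega^k)\le C(\delta+\delta^{1/3}\vartheta^{2/3})$. □

*Proof.* By Lemmas 5 and 6 it suffices to work with $R_k$. For Algorithm 2 we rename the drift $C\delta$ as $\delta$. Let $\rho$ be the bound on $R_0$ given by those lemmas.

(i) By Lemma 4, $R_k>r$ implies that either (7) fails for some $j$, or $C_*\Sigma_k(r,\rho)\ge k+1$. By (8) and Markov's inequality, the first event has probability at most $C\sum_j\Gamma\delta/(2^jr)$. The second has probability at most $C\Gamma\log(2+\bar R/r)/(k+1)$.

(ii) Let $\bar r=\vartheta+192C_*\delta$. For $r\ge\bar r$ we have $\tau_k(2^jr)\le3$, so (7) holds. By Lemma 4, $R_k>r$ then implies $k+1\le3C_*\log_2(4\rho/r)$. Hence
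$$R_k\le\max\{\bar r,\ 4\rho\,2^{-(k+1)/(3C_*)}\}.$$
It follows that $\mathbb ER_k\le\delta+\int_\delta^{\bar r}\mathbb P(R_k>r)\,dr+o(1)$. Now integrate the bound in (i).

(iii) By (i), some $r\lesssim\Gamma\delta/p$ satisfies $\limsup_k\mathbb P(R_k>r)\le p/2$. If $R_k\le r$, then $z_k\in S_k(r)$, so $\|\omega^k-\omega_k^\star\|\lesssim r+L_k(r)$. For Algorithm 2 this uses (11) and the Lipschitz continuity of $\hat x_k$. By Theorem 1, $L_k(r)\lesssim rw(K)/(\sigma p)$ outside an event of probability $p/2$.

(iv) We always have $\tau_k(r)\le2(1+\vartheta^2/r^2)$. So (7) holds for $r=C(\delta+\delta^{1/3}\vartheta^{2/3})$ with $C$ large, and $\Sigma_k(r,\rho)$ is bounded in $k$. Lemma 4 gives $R_k\le r$ for all large $k$. ∎

## VII. Example

We show that bounds (i) and (iv) have the right order for Algorithm 1. Identify $\mathbb R^2$ with $\mathbb C$, and consider the zero-sum game on $Z=[-1,1]^2$ with $m=0$ and
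$$F_k(x)=\mathrm i\kappa(x-c_k),\qquad0<\kappa\le\min\{\ell,1\}.$$
Put $s=\alpha\kappa$, $q=1-\mathrm is-s^2$ and $\zeta=q/|q|$. Then $3s^2/8\le1-|q|<s^2$ and $|\zeta-1|\ge s$. For $0<\delta\le\kappa s^2/30$, let
$$c_k=\frac{\delta\,\zeta^k}{\kappa|\zeta-1|}.$$
Assumption 2 holds, and the equilibrium rotates at the natural frequency of the algorithm.

Start at $x^0=0$ and suppose $|g|\le\kappa/10$. While the projections are inactive, the error $u_k=x^k-c_k-\mathrm ig/\kappa$ obeys $u_{k+1}=qu_k-(c_{k+1}-c_k)$. Hence
$$u_k=U\zeta^k+q^k(u_0-U),\qquad\kappa|U|=\frac\delta{1-|q|}.$$
Each of $|c_k|$, $|U|$ and $|g|/\kappa$ is at most $0.1$, so $|u_k|\le0.4$. Every point that is projected, including in the definition of the residual, then has modulus at most $0.2+0.4\sqrt2<1$. So the projections are never active, and
$$\mathrm{res}_k(x^k)=\kappa|u_k|\to\frac{\delta}{1-|q|}>\frac\delta{s^2}=:r.$$

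For $g=0$ and $\delta=\kappa s^2/30$, the limiting residual is of order $(\delta/\alpha^2)^{1/3}$, as in (iv). For Gaussian $g$ and $\kappa\le\sigma$, the event $|g|\le\kappa/10$ has probability at least
$$\frac{\kappa^2}{400\sigma^2}=\frac1{400\alpha^2\sigma^2}\cdot\frac\delta r.$$
This matches the asymptotic term in (i) when $\alpha\sigma\le1$.

## VIII. Conclusion

On compact convex domains, and on average over a Gaussian perturbation, the extragradient method has logarithmic convergence time and nearly drift-proportional tracking error. Neither strong monotonicity nor a rank condition is needed. With strong monotonicity, the same holds for a fully-distributed method in aggregative games, and only the capacities need to be perturbed.

Our lower bounds concern Algorithm 1. They do not exclude faster methods, and we do not claim that the factor in Theorem 4 is sharp. It remains open whether the logarithm in Theorem 5(ii) can be removed, and whether the local constraint sets may also vary in time.
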